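\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{corollary}{\bf Corollary}

\begin{document}
\title{The Shape of the Wright--Fisher Transition Density\\ with Genic Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider the two-allele Wright--Fisher diffusion with constant scaled mutation rates $\theta_0,\theta_1\geq 0$ and with genic selection, whose coefficient may be any bounded measurable function of time. We prove that, from any fixed initial frequency and at any time, the density of the allele frequency on $(0,1)$ has at most one interior mode. Counting the endpoints, it has at most one, two or three modes according as none, one or both of the mutation rates lie in $(0,1)$, and these bounds are attained. On the logit scale the density is always unimodal. The known fact that a noncentral $\chi^2$ density has at most two modes is a limiting case.

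{\bf Keywords:} allele frequency; maximum principle; natural selection; noncentral distribution; unimodality; Wright--Fisher diffusion.

{\bf MSC2020 Classifications:} 60E05; 60J60; 92D10; 35B50.
\end{abstract}

\section{Introduction}
A noncentral $\chi^2$ density with $\nu\geq 2$ degrees of freedom is unimodal. For $0<\nu<2$ it has a spike at zero, and Yu (2011) showed that there is at most one other mode. These are also facts about a population. Up to scale, the noncentral $\chi^2$ is the transition density of Feller's branching diffusion with immigration, which describes an allele while it is rare. Once the allele is common its frequency follows the Wright--Fisher diffusion, the basic model of population genetics. What shapes can the density take then?

We answer this question for two alleles with constant mutation rates and genic (additive) selection. The selection coefficient may vary in time and may change sign. Starting from a fixed frequency, the density never has more than one interior mode. It has a spike at an endpoint whenever the corresponding scaled mutation rate lies in $(0,1)$, and it is unimodal if neither rate does. The conclusion can fail if dominance is allowed.

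The difficulty comes from selection. No closed form is available for the density, and selection can create modes, so the usual arguments that count sign changes do not apply. Neither unimodality nor log-concavity is preserved in time. We instead find three differential conditions, of orders two, three and four, that are preserved by genetic drift with mutation and also by selection. Together they rule out a second interior mode.

\section{Definitions}
Write $a(x)=x(1-x)$. The Wright--Fisher diffusion is the solution in $[0,1]$ of
\begin{equation}
\label{sde}
{\rm d}X_t=\left\{\theta_0(1-X_t)-\theta_1X_t+\sigma(t)a(X_t)\right\}{\rm d}t+\sqrt{2a(X_t)}\,{\rm d}B_t,
\end{equation}
where $B$ is a Brownian motion. {\it Throughout, $\theta_0,\theta_1\geq 0$ are constants and $\sigma$ is a bounded measurable function.} The solution is unique (Yamada and Watanabe 1971). For a diploid population of size $N$, time is in units of $4N$ generations, and $\theta_0,\theta_1,\sigma$ are $4N$ times the mutation rates and the selection coefficient. The case $\sigma=0$ is called neutral. If $\theta_0,\theta_1>0$ and $\sigma$ equals a constant $\sigma_0$, the stationary law is Wright's density, which is proportional to
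\begin{equation}
\label{wright}
x^{\theta_0-1}(1-x)^{\theta_1-1}e^{\sigma_0x}.
\end{equation}

In the neutral case the law of $X_t$, $t>0$, given $X_0=x_0$ is
\begin{equation}
\label{mix}
\sum_{n\geq 0}d_n(t)\sum_{j=0}^n\binom{n}{j}x_0^j(1-x_0)^{n-j}\,{\rm Beta}(\theta_0+j,\ \theta_1+n-j),
\end{equation}
where the weights $d_n(t)$ are nonnegative, and positive for $n\geq 1$ (Tavar\'e 1984; Ethier and Griffiths 1993). A beta law with one zero parameter is a point mass. By Girsanov's theorem, the laws of the path on $[0,t]$ with and without selection are equivalent. The likelihood ratio has moments of all positive and negative orders, because $\sigma\sqrt{a/2}$ is bounded. In particular the law of $X_t$ restricted to $(0,1)$ has a density, which we denote by $p_t$. If $\theta_i=0$ then the endpoint $i$ is absorbing and may carry an atom. Such atoms are not part of $p_t$ and are not counted as modes.

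We use ``increasing'' and ``decreasing'' in the weak sense, and statements about densities refer to a suitable version. A function on $(0,1)$ is {\it W-shaped} if there exist $0\leq m_0\leq M\leq m_1\leq 1$ such that it decreases on $(0,m_0)$, increases on $(m_0,M)$, decreases on $(M,m_1)$ and increases on $(m_1,1)$. Any of these intervals may be empty. It is {\it unimodal} if we can take $m_0=0$ and $m_1=1$. A mode is a local maximum of the function extended to $[0,1]$ by its limits, which may be infinite; an interval of constancy is treated as a single point.

It is convenient to put
\begin{equation}
\label{tau}
\tau_i=\begin{cases}\theta_i,&\theta_i>0,\\ 1,&\theta_i=0,\end{cases}
\qquad \omega=\tau_0+\tau_1,\qquad \pi(x)=x^{\tau_0-1}(1-x)^{\tau_1-1}.
\end{equation}
We shall write densities as $\pi r$ and impose conditions on $r$. For a positive $r\in C^\infty[0,1]$ define its homogeneous extension
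$$\hat r(u,v)=(u+v)^{-\omega}\,r\left(\frac{u}{u+v}\right),\qquad u,v\geq 0,\quad u+v>0.$$
We call $r$ {\it admissible} if, at every such $(u,v)$ and for every directional derivative $D=\ell_0\partial_u-\ell_1\partial_v$ with constants $\ell_0,\ell_1\geq 0$ not both zero,
\begin{equation}
\label{adm}
D^k\hat r=0\quad\Longrightarrow\quad (D^{k-1}\hat r)(D^{k+1}\hat r)<0,\qquad k=1,2,3.
\end{equation}
This notion depends on $\tau_0$ and $\tau_1$ only through $\omega$.

\section{Relevant Literature}
Yu (2011) classifies the shapes of the noncentral $\chi^2$ density using a differential equation for a ratio of Bessel functions. Gaunt and Ouimet (2026) continue this work with log-concavity and log-convexity results for sums and differences of two noncentral gamma variables.

The shapes of stationary allele frequency distributions have been studied since Wright (1931), and can be read from (\ref{wright}). For finite times, Kimura (1955a, 1955b) obtains eigenfunction expansions for pure drift and for drift with genic selection; see Ewens (2004) for an account. With both mutation and selection, Barbour, Ethier and Griffiths (2000) give a mixture expansion, Song and Steinr\"ucken (2012) a spectral method, and Jenkins and Span\`o (2017) an exact simulation algorithm. The transition density underlies likelihood inference from allele frequency time series (Bollback, York and Nielsen 2008), and it is often replaced by a simple form such as a beta density with boundary atoms (Tataru, Bataillon and Hobolth 2015). These works compute or approximate the density. We have found no earlier bound on its number of modes under selection.

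The neutral case is within reach of classical methods. There $\partial_xp_t$ solves a homogeneous parabolic equation, to which the theory of sign changes applies (Karlin 1968; Angenent 1988). Selection adds the source term $2\sigma p_t$ to this equation.

Several ingredients of our proof are borrowed. In one variable, (\ref{adm}) expresses the absence of critical points in Fourier's sense, a notion from the theory of real zeros (P\'olya 1930). The case $k=1$ is a restricted form of the convexity of $r^{-1/\omega}$ (Borell 1975). The use of maximum principles to propagate concavity is well established (Korevaar 1983). Our treatment of the logarithmic derivative follows the device in Yu (2011) of computing the sign of a derivative at a hypothetical zero.

\section{Main Results}
In Theorems~\ref{main} and \ref{scale} the initial value $X_0$ is either a constant $x_0\in[0,1]$ or, if $\theta_0,\theta_1>0$, a random variable with density (\ref{wright}) for an arbitrary real $\sigma_0$. The second choice describes a population at equilibrium whose environment then changes.

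\begin{theorem}
\label{main}
For every $t>0$ the density $p_t$ of the diffusion (\ref{sde}) is W-shaped. One can take $m_0=0$ unless $0<\theta_0<1$, and at the same time $m_1=1$ unless $0<\theta_1<1$. Thus $p_t$ has at most one interior mode, and it
\begin{itemize}
\item[i] is unimodal if neither of $\theta_0,\theta_1$ lies in $(0,1)$;
\item[ii] has at most two modes if exactly one of them does;
\item[iii] has at most three modes if both do.
\end{itemize}
\end{theorem}

Part (i) includes Kimura's model $\theta_0=\theta_1=0$. In that model a varying population size amounts to a change of time scale and of $\sigma(t)$. Hence the density of the unfixed frequencies is unimodal under any deterministic population size history that is bounded away from zero and infinity.

The bounds in Theorem~\ref{main} are attained for every choice of $\theta_0,\theta_1$ and $\sigma$.

\begin{proposition}
\label{sharp}
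Let $X_0=x_0\in(0,1)$. If $0<\theta_i<1$ then $p_t(x)\to\infty$ as $x\to i$, for every $t>0$. For all sufficiently small $t$ an interior mode exists, so that $p_t$ has exactly one, two or three modes in cases (i), (ii) and (iii), respectively.
\end{proposition}

When there is a single spike, the initial frequency acts like a noncentrality parameter.

\begin{corollary}
\label{crit}
Let $\sigma$ be constant, $0<\theta_0<1\leq\theta_1$, and $t>0$. There exists $x^*\in[0,1]$ such that, for $X_0=x_0\in(0,1)$, the density $p_t$ is decreasing if $x_0<x^*$ and has exactly two modes if $x_0>x^*$.
\end{corollary}

We do not have an explicit equation for $x^*$ comparable to the one in Yu (2011). Our next result shows that the extra modes can be removed by a change of scale.

\begin{theorem}
\label{scale}
If $0\leq\alpha_0\leq\tau_0$ and $0\leq\alpha_1\leq\tau_1$, then $x^{1-\alpha_0}(1-x)^{1-\alpha_1}p_t(x)$ is unimodal for every $t>0$. In particular, on the event $0<X_t<1$, the variable $\log\{X_t/(1-X_t)\}$ has a unimodal density for all $\theta_0,\theta_1\geq 0$. So does $\arcsin\sqrt{X_t}$ if neither rate lies in $(0,1/2)$.
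\end{theorem}

Rescaling near zero gives a result for the logistic Feller diffusion (Lambert 2005), here with immigration.

\begin{corollary}
\label{feller}
Let $\theta,\kappa\geq 0$, let $g$ be bounded and measurable, and let
$${\rm d}Y_t=\{\theta+g(t)Y_t-\kappa Y_t^2\}\,{\rm d}t+\sqrt{2Y_t}\,{\rm d}B_t,\qquad Y_0=y_0\geq 0.$$
For each $t>0$ there exist $0\leq m\leq M\leq\infty$ such that the density of $Y_t$ on $(0,\infty)$ decreases on $(0,m)$, increases on $(m,M)$ and decreases on $(M,\infty)$. One can take $m=0$ unless $0<\theta<1$.
\end{corollary}

If $g=0$ and $\kappa=0$ then $2Y_t/t$ is a noncentral $\chi^2$ variable with $2\theta$ degrees of freedom and noncentrality parameter $2y_0/t$. We thus recover Yu's bound on the number of modes.

Theorem~\ref{main} does not extend to arbitrary dominance. Take $\theta_0=2$ and $\theta_1=17$, and replace $\sigma(t)a(x)$ in (\ref{sde}) by $64x\,a(x)$, which describes a recessive advantageous allele. The stationary density is proportional to $x(1-x)^{16}e^{32x^2}$. It vanishes at both endpoints, and its derivative is negative at $1/8$ and positive at $1/2$, so it has two interior modes. Since the W shape passes to limits (see Section~5), $p_t$ is not W-shaped for large $t$.

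Theorems~\ref{main} and \ref{scale} rest on two lemmas, in which $\tau_0,\tau_1$ are arbitrary positive numbers and $\omega,\pi$ are as in (\ref{tau}).

\begin{lemma}
\label{inv}
\begin{itemize}
\item[i] The function $\exp(c_1x-c_2x^2)$ is admissible if $c_2>0$.
\item[ii] If $r$ is admissible and $c>0$, then so is $x\mapsto\hat r(x,c(1-x))$.
\item[iii] Let $\beta(x)=\beta_0(1-x)-\beta_1x$ with $0<\beta_0,\beta_1<\omega+1$. Let $r(t,x)$ be a positive $C^\infty$ solution of
\begin{equation}
\label{pde}
\partial_tr=a\,\partial_x^2r+\beta\,\partial_xr
\end{equation}
on $[0,\infty)\times[0,1]$. If $r(0,\cdot)$ is admissible then so is $r(t,\cdot)$ for all $t>0$.
\end{itemize}
\end{lemma}

\begin{lemma}
\label{shape}
If $r$ is admissible then $p=\pi r$ is W-shaped, with $m_0=0$ if $\tau_0\geq 1$ and $m_1=1$ if $\tau_1\geq 1$. Moreover, $x^{1-\alpha_0}(1-x)^{1-\alpha_1}p(x)$ is unimodal whenever $0\leq\alpha_i\leq\tau_i$, $i=0,1$.
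\end{lemma}

\section{Proofs}
We first put (\ref{adm}) in coordinates. For $x\in[0,1]$ and real $s$ let
$$\ell_0=1-xs,\qquad \ell_1=1+(1-x)s,$$
and define $e_j=e_j(x,s)$ by the formal Taylor expansion
\begin{equation}
\label{R}
R(\zeta)=\hat r(x+\ell_0\zeta,\,1-x-\ell_1\zeta)=(1-s\zeta)^{-\omega}\,r\left(x+\frac{\zeta}{1-s\zeta}\right)=\sum_{j\geq 0}e_j\zeta^j.
\end{equation}
Coefficients with negative index are zero. By homogeneity it is enough to test (\ref{adm}) at the points $(x,1-x)$. The pairs $(\ell_0,\ell_1)$ in (\ref{R}) are those with $(1-x)\ell_0+x\ell_1=1$. Every direction in (\ref{adm}) can be normalized in this way, except when the point and the direction lie on the same coordinate axis. In that case no $D^k\hat r$ vanishes. Hence $r$ is admissible iff
\begin{equation}
\label{adm2}
e_k=0\ \Longrightarrow\ e_{k-1}e_{k+1}<0,\qquad k=1,2,3,
\end{equation}
on the closed set $\Omega=\{(x,s):\ 0\leq x\leq 1,\ \ell_0\geq 0,\ \ell_1\geq 0\}$.

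With $(\omega)_j=\omega(\omega+1)\cdots(\omega+j-1)$, expanding (\ref{R}) gives
\begin{equation}
\label{ej}
e_j=\frac{(\omega)_j}{j!}\sum_{i=0}^j\binom{j}{i}\frac{r^{(i)}(x)}{(\omega)_i}\,s^{j-i}.
\end{equation}
From $\partial_sR=\zeta^2\partial_\zeta R+\omega\zeta R$ and $\partial_xR=(1-s\zeta)^2\partial_\zeta R-\omega s(1-s\zeta)R$ we get
\begin{align}
\label{ds}
\partial_se_j&=(\omega+j-1)e_{j-1},\\
\label{dx}
\partial_xe_j&=(j+1)e_{j+1}-(\omega+2j)se_j+(\omega+j-1)s^2e_{j-1}.
\end{align}
Next let $y=x+\zeta/(1-s\zeta)$, $V=(1-s\zeta)^{-\omega-1}r'(y)$ and $U=(1-s\zeta)^{-\omega-2}r''(y)$. Then $V=(1-s\zeta)\partial_\zeta R-\omega sR$ and $U=(1-s\zeta)\partial_\zeta V-(\omega+1)sV$, so their coefficients are
\begin{align}
\label{V}
V_j&=(j+1)e_{j+1}-(\omega+j)se_j,\\
\nonumber
U_j&=(j+1)(j+2)e_{j+2}-2(j+1)(\omega+j+1)se_{j+1}\\
\label{U}
&\qquad+(\omega+j)(\omega+j+1)s^2e_j.
\end{align}
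If $r$ solves (\ref{pde}) then
$$\partial_tR=(x+\ell_0\zeta)(1-x-\ell_1\zeta)U+\{\beta_0(1-x-\ell_1\zeta)-\beta_1(x+\ell_0\zeta)\}V.$$
Since $(1-x)\ell_0-x\ell_1=a'-2as$, this says that
\begin{equation}
\label{dt}
\partial_te_j=aU_j+(a'-2as)U_{j-1}-\ell_0\ell_1U_{j-2}+\beta V_j-(\beta_0\ell_1+\beta_1\ell_0)V_{j-1}.
\end{equation}

We also use the following closure property. Suppose measures with W-shaped densities converge vaguely on $(0,1)$ to a measure that has a density. Along a subsequence the points $m_0,M,m_1$ converge. On compact subsets of each of the four limiting intervals, the limiting distribution function is a limit of concave functions or of convex functions. Hence the limiting density is W-shaped, with these limits as its $m_0,M,m_1$.

\begin{proof}[Proof of Lemma~\ref{inv}]
For the function in part (i),
$$\sum_{i=0}^4\binom{4}{i}r^{(i)}(x)s^{4-i}=e^{-sx}\partial_x^4\{e^{sx}r(x)\}$$
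is a multiple of a Hermite polynomial in an affine function of $s$, so it has four distinct real zeros. A theorem of Laguerre states that if a real polynomial $\sum b_iz^i$ has only real zeros and $\omega>0$, then so has $\sum b_iz^i/(\omega)_i$ (see Titchmarsh 1939, Chapter~8). Thus $\sum b_is^{4-i}\mapsto\sum b_is^{4-i}/(\omega)_i$ is a homeomorphism of the monic real quartics that maps the set of real-rooted ones into itself. It therefore maps the interior of this set, the quartics with four distinct real zeros, into itself. By (\ref{ej}), $e_4(x,\cdot)$ has only real simple zeros. By (\ref{ds}) so have $e_3$ and $e_2$. A polynomial $f$ with only real simple zeros satisfies $ff''<0$ at each zero of $f'$. Taking $f=e_{k+1}(x,\cdot)$ gives (\ref{adm2}).

In part (ii) the new function has homogeneous extension $\hat r(u,cv)$. Rescaling $v$ preserves the set of directions in (\ref{adm}), and the claim follows.

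We prove part (iii) in four steps.

{\it Step 1: the first failure.} By (\ref{ej}) and $r>0$, the zeros of $e_k$ in $s$ are bounded, uniformly for $x\in[0,1]$ and bounded $t$. Hence the set of times at which (\ref{adm2}) fails is closed. Suppose it is not empty, and let $t_*>0$ be its minimum. Let $k$ be the smallest index for which (\ref{adm2}) fails at time $t_*$, say at $(x_*,s_*)\in\Omega$. There $e_k=0$ and $e_{k-1}e_{k+1}\geq 0$. Also $e_{k-1}\neq 0$. This is clear for $k=1$, and for $k>1$ it holds because (\ref{adm2}) is valid for $k-1$. Replacing $r$ by $-r$ if necessary, which affects neither (\ref{adm2}) nor the identities above, we assume $e_{k-1}>0$ at this point.

By (\ref{ds}), the equation $e_k=0$ has a smooth solution $s=S(t,x)$ near $(t_*,x_*)$ with $S(t_*,x_*)=s_*$. From now on all quantities are evaluated at $s=S(t,x)$, and $(t,x)$ stays near $(t_*,x_*)$ with $x\in[0,1]$. Put
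$$E(t,x)=e_{k-1}>0,\qquad G(t,x)=e_{k+1},\qquad \mu=\omega+k-1.$$
Subscripts $t$ and $x$ denote partial derivatives in the rest of this proof. We know that
\begin{equation}
\label{known}
G(t_*,x_*)\geq 0,\qquad\text{and}\qquad G(t,x)<0\ \text{ if }\ t<t_*\ \text{ and }\ \ell_0,\ell_1\geq 0.
\end{equation}

{\it Step 2: an equation for $G$.} Write $\equiv$ for equality up to a smooth multiple of $G$. By (\ref{ds}) we have $\partial_se_{k+1}=0$ and $\partial_se_{k+2}\equiv 0$. Hence $G_t=\partial_te_{k+1}$, and (\ref{dx}) gives
\begin{align*}
G_x&=(k+2)e_{k+2}-(\omega+2k+2)SG,\\
G_{xx}&\equiv(k+2)(k+3)e_{k+3}-2(\omega+2k+3)SG_x.
\end{align*}
By (\ref{V}) and (\ref{U}),
\begin{align*}
V_{k-1}&=-\mu SE, & U_{k-1}&=k(k+1)G+\mu(\mu+1)S^2E,\\
V_k&=(k+1)G, & U_k&\equiv(k+1)G_x,\\
V_{k+1}&\equiv G_x, & U_{k+1}&\equiv G_{xx}+2(k+1)SG_x.
\end{align*}
Substituting in (\ref{dt}) with $j=k+1$ we obtain
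\begin{equation}
\label{G}
G_t=\mathcal{L}G-\mu(\mu+1)\,\ell_0\ell_1S^2E,\qquad
\mathcal{L}=a\,\partial_x^2+\{\beta+(k+1)a'\}\,\partial_x+c(t,x),
\end{equation}
for some smooth function $c$. In particular $G_t\leq\mathcal{L}G$ wherever $\ell_0,\ell_1\geq 0$.

{\it Step 3: a barrier.} Write $d=t_*-t$ and
$$\Pi_\delta=\{(t,x):\ 0<d\leq\delta,\ 0\leq x\leq 1,\ (x-x_*)^2\leq 2d\}.$$
We claim that there is no $\delta>0$ such that $\ell_0,\ell_1\geq 0$ throughout $\Pi_\delta$. Suppose otherwise, and let
$$\psi=\sqrt{d}-\frac{(x-x_*)^2}{2\sqrt{d}}.$$
On $\Pi_\delta$ the functions $\psi$ and $\psi_x$ are bounded, $\psi_t\leq-1/(2\sqrt d)$, and $-a\psi_{xx}\leq 1/(4\sqrt d)$. After decreasing $\delta$ we therefore have $\psi_t<\mathcal{L}\psi$. Choose $\varepsilon>0$ so that $H=G+\varepsilon\psi$ is negative on the side $d=\delta$. Then $H_t<\mathcal{L}H$ on $\Pi_\delta$, and $H=G<0$ on the curved sides.

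Suppose $H$ has a zero in $\Pi_\delta$, and take one with the earliest time. There $H_t\geq 0$. If $0<x<1$ then $H_x=0$ and $H_{xx}\leq 0$. If $x=0$ then $a=0$, $H_x\leq 0$ and $\beta+(k+1)a'>0$; the case $x=1$ is symmetric. In each case $\mathcal{L}H\leq 0\leq H_t$, which is impossible. Thus $H<0$ on $\Pi_\delta$, and so $G(t,x_*)<-\varepsilon\sqrt{t_*-t}$. This cannot hold for a smooth function with $G(t_*,x_*)\geq 0$, and the claim is proved.

{\it Step 4: the boundary of $\Omega$.} By Step 3, one of $\ell_0,\ell_1$ vanishes at $(t_*,x_*)$. By the symmetry $x\leftrightarrow 1-x$ we may assume that it is $\ell_0$. Then $x_*>0$ and $\ell_1=s_*=1/x_*>0$, so only the sign of $L(t,x)=1-xS(t,x)$ matters. Differentiating $e_k(t,x,S)=0$ and using (\ref{ds}) and (\ref{dx}), we find
\begin{equation}
\label{Lx}
L_x=-SL+\rho G,\qquad L_t=\frac{x\,\partial_te_k}{\mu E},\qquad\text{where}\quad\rho=\frac{(k+1)x}{\mu E}>0.
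\end{equation}
At $(t_*,x_*)$ we have $a'-2aS=-1$, and (\ref{dt}) with $j=k$ gives
\begin{equation}
\label{Lt}
L_t=-c_0+\rho\left\{\frac{aU_k}{k+1}+(\beta-k)G\right\},\qquad c_0=\frac{\omega+k-\beta_0}{x_*}>0.
\end{equation}
By (\ref{known}) and continuity, $L$ and $G$ cannot both be positive at any nearby point with $t\leq t_*$. We show that this leaves no possibility at $(t_*,x_*)$.

Suppose $G>0$ there. If $x_*<1$ then $L_x>0$, so $L$ and $G$ are positive just to the right of $x_*$. If $x_*=1$ then $a=0$ and $\beta<0$, so $L_t<0$ by (\ref{Lt}), and both are positive just before $t_*$. Hence $G=0$, and (\ref{Lx}) and (\ref{Lt}) yield
$$L_x=0,\qquad L_{xx}=\rho G_x,\qquad L_t=-c_0+\rho aG_x.$$
If $G_x>0$ and $x_*<1$, then again $L$ and $G$ are positive just to the right of $x_*$. If $G_x<0$ then $L_t<0$, and both are positive at $(t_*-d,\,x_*-Cd)$ for a large constant $C$ and small $d>0$. In the remaining cases $G_x\geq 0$ and $aG_x=0$. Taylor's formula then gives $L\geq c_0d-o(d)$ uniformly on $\Pi_\delta$, which contradicts Step 3.
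\end{proof}

For Lemma~\ref{shape} we pass to the logit scale. Given $p=\pi r$, define
$$\eta=\log\frac{x}{1-x},\qquad h(\eta)=a(x)p(x),\qquad \phi(\eta)=\frac{h'(\eta)}{h(\eta)}.$$
For $\alpha=(\alpha_0,\alpha_1)$ with $\alpha_0+\alpha_1>0$ let
$$K_\alpha(z)=\frac{(\alpha_0-z)(\alpha_1+z)}{\alpha_0+\alpha_1}.$$
This is increasing in each $\alpha_i$ for every real $z$, since
\begin{equation}
\label{Kmono}
\frac{\partial K_\alpha}{\partial\alpha_0}=\left(\frac{\alpha_1+z}{\alpha_0+\alpha_1}\right)^2,\qquad
\frac{\partial K_\alpha}{\partial\alpha_1}=\left(\frac{\alpha_0-z}{\alpha_0+\alpha_1}\right)^2.
\end{equation}
As a function of $\eta$, $\phi_\alpha=\alpha_0(1-x)-\alpha_1x$ satisfies $\phi_\alpha'+K_\alpha(\phi_\alpha)=0$. The next lemma compares $\phi$ with solutions of this equation. We write $\tau=(\tau_0,\tau_1)$.

\begin{lemma}
\label{local}
If $r$ is admissible then the following hold at each $\eta$.
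\begin{itemize}
\item[i] If $-\tau_1\leq\phi\leq\tau_0$ then $\phi'<-K_\tau(\phi)\leq 0$.
\item[ii] Suppose $\phi'=0$. If $\tau_0<\phi<\tau_0+1$ then $\phi''<0$. If $-\tau_1-1<\phi<-\tau_1$ then $\phi''>0$.
\item[iii] Let $0<\alpha_i<\tau_i+1$, $i=0,1$, and put $\Delta=\phi'+K_\alpha(\phi)$. If $-\alpha_1<\phi<\alpha_0$ and $\Delta=\Delta'=0$, then $\Delta''>0$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix $\eta$ and the corresponding $x$. For $q\in[0,1]$ expand
\begin{align}
\nonumber
\sum_jf_j(q)\zeta^j&=\frac{\hat r\big(x\{1+(1-q)\zeta\},\,(1-x)(1-q\zeta)\big)}{r(x)}\\
\label{f}
&=\{1+(1-q)\zeta\}^{-\tau_0}(1-q\zeta)^{-\tau_1}\,
\frac{1}{h(\eta)}\,h\left(\eta+\log\frac{1+(1-q)\zeta}{1-q\zeta}\right).
\end{align}
Here $f_j(q)=a^je_j(x,s)/r(x)$ with $q=x+as$, and $q\in[0,1]$ means $(x,s)\in\Omega$. Hence the $f_j$ satisfy (\ref{adm2}), and ${\rm d}f_j/{\rm d}q=(\omega+j-1)f_{j-1}$. By (\ref{f}), $f_j$ is $\phi^{(j-1)}/j!$ plus terms that involve only $q$ and lower derivatives of $\phi$. In particular
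\begin{equation}
\label{f12}
f_1=\phi-\tau_0+\omega q,\qquad 2f_2=f_1^2+\phi'-(1-q)^2(\phi-\tau_0)+q^2(\phi+\tau_1).
\end{equation}

For part (i), take $q=(\tau_0-\phi)/\omega\in[0,1]$. Then $f_1=0$, so $2f_2=\phi'+K_\tau(\phi)$ is negative.

For part (ii) it is enough, by symmetry, to treat $\epsilon=\phi-\tau_0\in(0,1)$. By (\ref{f12}) we have $f_1>0$ on $[0,1]$ and $f_2(0)<0<f_2(1)$. Choose $q\in(0,1)$ with $f_2=0$; then $f_3<0$. Replacing $\phi$ by the constant $\phi(\eta)$ in (\ref{f}) gives
$$\{1+(1-q)\zeta\}^{\epsilon}(1-q\zeta)^{-\epsilon-\omega}=1+f_1\zeta+(f_3-\phi''/6)\zeta^3+\cdots.$$
Take logarithms. The terms in $\zeta^2$ show that $f_1^2<\epsilon(1-q)^2$, and hence $f_1<1-q$. The terms in $\zeta^3$ then show that
$$3(f_3-\phi''/6)=\epsilon(1-q)^3+(\epsilon+\omega)q^3-f_1^3>0.$$
Thus $\phi''<6f_3<0$.

For part (iii), put $\epsilon_i=\alpha_i-\tau_i<1$, $A=\alpha_0+\alpha_1$ and $w=(\alpha_0-\phi)/A\in(0,1)$. Let $\tilde\phi$ be the translate of $\phi_\alpha$ that equals $\phi$ at $\eta$. The first two derivatives of $\phi$ and $\tilde\phi$ agree there, and $\phi'''-\tilde\phi'''=\Delta''$. Replacing $\phi$ by $\tilde\phi$ in (\ref{f}) gives
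\begin{equation}
\label{model}
\frac{\{1+(1-q)\zeta\}^{\epsilon_0}(1-q\zeta)^{\epsilon_1}}{\{1+(w-q)\zeta\}^{A}}
=1+f_1\zeta+f_2\zeta^2+f_3\zeta^3+\tilde f_4\zeta^4+\cdots,
\end{equation}
where $\tilde f_4=f_4-\Delta''/24$. We shall find $q$ with $f_4>0\geq\tilde f_4$.

The strictly convex quadratic $f_2(q)$ is negative somewhere in $[0,1]$. If $-\tau_1\leq\phi\leq\tau_0$, this was shown in part (i). If $\phi>\tau_0$, it follows from $2f_2(0)=(\phi-\tau_0)(\phi-\tau_0-1)+\phi'$, because $\phi<\tau_0+1$ and $\phi'=-K_\alpha(\phi)<0$. The case $\phi<-\tau_1$ is symmetric. Thus $\{q\in[0,1]:f_2(q)\leq 0\}$ is an interval $[q_-,q_+]$ with $q_-<q_+$.

We claim that $f_3(q_-)>0$. If $f_2(q_-)=0$ then $f_2$ has negative slope there, so $f_1(q_-)<0$ and the claim follows from (\ref{adm2}). Otherwise $q_-=0$ and $f_2(0)<0$. With $P_j=\epsilon_0-Aw^j$, (\ref{model}) gives
$$2f_2(0)=P_1^2-P_2,\qquad 6f_3(0)=P_1^3-3P_1P_2+2P_3.$$
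Since $P_1^2<P_2<1$ and $P_3>P_2>P_2^{3/2}$, we get
$$6f_3(0)>\big(P_1-\sqrt{P_2}\big)^2\big(P_1+2\sqrt{P_2}\big)>0,$$
as claimed. By symmetry $f_3(q_+)<0$. We can therefore fix $q\in(q_-,q_+)$ with $f_3=0$. There $f_2<0$, and so $f_4>0$ by (\ref{adm2}).

Write $1+f_1\zeta+f_2\zeta^2=(1+z_+\zeta)(1+z_-\zeta)$ with $z_-<0<z_+$. For a polynomial $Q(z)$ define
$$\Lambda Q=Q(z_+)+Q(z_-)+A\,Q(w-q)-\epsilon_0Q(1-q)-\epsilon_1Q(-q).$$
Taking logarithms in (\ref{model}) shows that $\Lambda z^2=\Lambda z^3=0$ and $\Lambda z^4=4\tilde f_4$. Suppose $z_+>1-q$, and take $Q=z^2(z+q)$. Then $Q(z_+)>\epsilon_0Q(1-q)$, $Q(w-q)\geq 0$ and $Q(-q)=0$. So $\Lambda Q=0$ forces $Q(z_-)<0$, that is, $z_-<-q$. But then $\Lambda z^2>0$, because $\epsilon_0,\epsilon_1<1$. Hence $z_+\leq 1-q$, and by symmetry $z_-\geq-q$. Finally take $Q=z^2(z+q)(z-1+q)$. It is nonpositive on $[-q,1-q]$ and vanishes at both ends, so $4\tilde f_4=\Lambda Q\leq 0$. Therefore $\Delta''=24(f_4-\tilde f_4)>0$.
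\end{proof}

\begin{proof}[Proof of Lemma~\ref{shape}]
We begin with the last assertion. The logarithmic derivative of $x^{1-\alpha_0}(1-x)^{1-\alpha_1}p$ with respect to $\eta$ is $\phi-\phi_\alpha$. At any of its zeros we have $-\tau_1\leq\phi\leq\tau_0$. By Lemma~\ref{local}(i) and (\ref{Kmono}), $\phi'<-K_\tau(\phi)\leq\phi_\alpha'$ there; this also holds for $\alpha=(0,0)$, where $\phi_\alpha=0$. Every zero is thus a strict downcrossing, which gives unimodality. The choice $\alpha=(1,1)$ settles the first assertion when $\tau_0,\tau_1\geq 1$.

Now assume $\min(\tau_0,\tau_1)<1$. We show that there is at most one point of $(0,1)$ where $p'=0$ and $p''\leq 0$. Suppose there are two, with logits $\eta_1<\eta_2$. At each of them
\begin{equation}
\label{ends}
\phi=1-2x=-\tanh(\eta/2),\qquad \phi'+K_{(1,1)}(\phi)=a^2p''/p\leq 0.
\end{equation}
In particular $|\phi|<1$ and $\phi'<0$ at both points.

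First, $\phi'<0$ on all of $I=[\eta_1,\eta_2]$. If not, consider the first zero of $\phi'$ in $I$. There $\phi<1$ and $\phi''\geq 0$, so parts (i) and (ii) of Lemma~\ref{local} force $\phi<-\tau_1$. In the same way $\phi>\tau_0$ at the last zero. Between these two points $\phi$ must cross zero upwards, contrary to Lemma~\ref{local}(i). Hence $\phi'<0$, and $|\phi|<1$, on $I$.

For $0\leq\lambda\leq 1$ define
$$\alpha_i(\lambda)=(1-\lambda)\min(\tau_i,1)+\lambda,\qquad \Delta_\lambda=\phi'+K_{\alpha(\lambda)}(\phi).$$
By (\ref{Kmono}) and $|\phi|<1$, $\Delta_\lambda$ is strictly increasing in $\lambda$ on $I$. We have $\Delta_0\leq\phi'+K_\tau(\phi)<0$ on $I$, by Lemma~\ref{local}(i) where $K_\tau(\phi)\geq 0$ and by $\phi'<0$ elsewhere. On the other hand, $\eta+2\,{\rm artanh}\,\phi$ vanishes at $\eta_1$ and $\eta_2$ and has derivative $2\Delta_1/(1-\phi^2)$. By Rolle's theorem $\Delta_1$ has a zero inside $I$.

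Hence there is $\lambda\in(0,1]$ with $\max_I\Delta_\lambda=0$. This maximum is attained inside $I$. For $\lambda=1$ it is attained at the zero just found, and for $\lambda<1$ we have $\Delta_\lambda<\Delta_1\leq 0$ at both ends by (\ref{ends}). At an interior maximum, $\Delta_\lambda=\Delta_\lambda'=0$ and $\Delta_\lambda''\leq 0$. Moreover $K_{\alpha(\lambda)}(\phi)=-\phi'>0$, so $-\alpha_1(\lambda)<\phi<\alpha_0(\lambda)$. Since $0<\alpha_i(\lambda)\leq 1<\tau_i+1$, this contradicts Lemma~\ref{local}(iii).

Thus all critical points of $p$, with at most one exception, are strict local minima. Any two minima are separated by a local maximum. So $p$ has at most three critical points and is W-shaped. If $\tau_0>1$ then $p(0+)=0$, which forces $m_0=0$. If $\tau_0=1$, apply this to the exponents $\tau_0+\delta$ and $\tau_1-\delta$, which have the same sum $\omega$, and let $\delta\downarrow 0$ using the closure property. The case $\tau_1\geq 1$ is symmetric.
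\end{proof}

\begin{proof}[Proof of Theorems~\ref{main} and \ref{scale}]
Let $\tau_i$ be given by (\ref{tau}). Call a law on $[0,1]$ {\it good} if it consists of a density $\pi r$ with $r$ admissible, together with possible atoms at absorbing endpoints. We check that selection and neutral evolution each preserve good laws.

Selection alone moves $x$ by the maps $T_c(x)=cx/(1-x+cx)$, $c>0$, which fix both endpoints. The image of the density $\pi r$ under $T_c$ is
$$c^{\tau_1}\pi(x)\,\hat r(x,c(1-x)).$$
By Lemma~\ref{inv}(ii), $T_c$ maps good laws to good laws.

For the neutral evolution put $\beta_i=2\tau_i-\theta_i$, so that $0<\beta_i\leq\tau_i+1<\omega+1$. Solve (\ref{pde}) from an admissible initial function by expanding in Jacobi polynomials. The coefficients of a $C^\infty$ function decay faster than any power of the degree, while each derivative of the orthonormal polynomials grows at most polynomially. So the solution is $C^\infty$ on $[0,\infty)\times[0,1]$. It is positive because (\ref{pde}) is the backward equation of a diffusion on $[0,1]$. By Lemma~\ref{inv}(iii) it stays admissible.

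Let $b(x)=\theta_0(1-x)-\theta_1x$, $\gamma=(\tau_0-\theta_0)\tau_1+(\tau_1-\theta_1)\tau_0$ and $p=e^{-\gamma t}\pi r$. Direct calculation gives $\partial_tp=\partial_xJ$, where
$$J=\partial_x(ap)-bp=e^{-\gamma t}\pi\left[a\,\partial_xr+\{(\tau_0-\theta_0)(1-x)-(\tau_1-\theta_1)x\}\,r\right].$$
Here $ap$ vanishes at both endpoints, while $J$ is bounded and vanishes at each non-absorbing endpoint. Hence, for every polynomial $f$ that vanishes at the absorbing endpoints,
$$\frac{\rm d}{{\rm d}t}\int_0^1fp\,{\rm d}x=\int_0^1(af''+bf')\,p\,{\rm d}x.$$
The operator $f\mapsto af''+bf'$ maps this space of polynomials into itself without raising the degree. The expectations ${\rm E}f(X_t)$ of the neutral diffusion solve the same finite linear systems, so they equal $\int fp\,{\rm d}x$. This identifies $p$ as the neutral law away from the absorbing endpoints. Thus neutral evolution preserves good laws.

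Now fix $t>0$ and let $t_j=jt/n$. Let $X^{(n)}$ follow the neutral diffusion between the times $t_j$, and at each $t_j$, $1\leq j\leq n$, let it jump by the map $T_{c_j}$, where $\log c_j=\int_{t_{j-1}}^{t_j}\sigma(u)\,{\rm d}u$. Give $X^{(n)}_0$ a density proportional to $\pi(x)\exp\{-n(x-x_0)^2\}$ if $X_0=x_0$, and to $\pi(x)\exp(\sigma_0x-x^2/n)$ if $X_0$ has density (\ref{wright}). These initial laws converge to that of $X_0$, and they are good by Lemma~\ref{inv}(i). Therefore $X^{(n)}_t$ has a good law.

This splitting scheme converges by the usual martingale argument (see Ethier and Kurtz 1986). Indeed $T_{c_j}(x)=x+a(x)\log c_j+O(n^{-2})$ uniformly, so for $f\in C^2[0,1]$ the process
$$f(X^{(n)}_u)-\int_0^u(af''+bf')(X^{(n)}_v)\,{\rm d}v-\sum_{t_j\leq u}(af')(X^{(n)}_{t_j-})\log c_j$$
differs from a martingale by $O(1/n)$. The coefficients are bounded and the jumps are $O(1/n)$, so the sequence is tight with continuous limits. Each limit solves the martingale problem for (\ref{sde}). By uniqueness, $X^{(n)}_t\to X_t$ in law.

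Lemma~\ref{shape} applies to the density of $X_t^{(n)}$, and $\tau_i\geq 1$ iff $\theta_i\notin(0,1)$. The closure property now gives Theorem~\ref{main}. Applied to the measures $x^{1-\alpha_0}(1-x)^{1-\alpha_1}\Pr(X^{(n)}_t\in{\rm d}x)$, it gives the first assertion of Theorem~\ref{scale}. The logit and arcsine scales correspond to $\alpha=(0,0)$ and $\alpha=(1/2,1/2)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{sharp}]
Let $0<\theta_0<1$. The term $n=1$, $j=0$ of (\ref{mix}) shows that, in the neutral model, the event $\{0<X_t\leq x\}$ has probability at least $cx^{\theta_0}$ for small $x$, with $c>0$. Choose $\rho\in(\theta_0,1)$. H\"older's inequality, applied with the likelihood ratio of Section~2, gives
$$cx^{\theta_0}\leq C\,\{\Pr(0<X_t\leq x)\}^{\rho}$$
in the model with selection. Hence $\Pr(0<X_t\leq x)/x\to\infty$ as $x\downarrow 0$. By Theorem~\ref{main}, $p_t$ is monotone near zero, so $p_t(x)\to\infty$. The other endpoint is treated in the same way.

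As $t\downarrow 0$, $X_t\to x_0$ in probability. A fixed short interval centered at $x_0$ therefore eventually has more mass than each of the two adjacent intervals of the same length. This forces an interior mode.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{crit}]
By Theorem~\ref{main} and Proposition~\ref{sharp}, $p_t$ is either decreasing or has exactly two modes. The transition density $p_t(x\mid x_0)$ of a regular one-dimensional diffusion is totally positive (Karlin and McGregor 1960). In particular $p_t(x\mid x_0)/p_t(x\mid\tilde x_0)$ decreases in $x$ if $x_0<\tilde x_0$. So if the density is decreasing for $\tilde x_0$, it is decreasing for every smaller $x_0$. Let $x^*$ be the supremum of such $\tilde x_0$, or zero if there is none.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{feller}]
In (\ref{sde}) take $\theta_0=\theta$, $\theta_1=2+\kappa n^2$, $\sigma(t)=\kappa n^2+ng(nt)$ and $X_0=y_0/n$, with $n>y_0$. The process $nX_{t/n}$ has infinitesimal variance $2y(1-y/n)$ and drift
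$$\theta+\left(g(t)-\frac{\theta+2}{n}\right)y-\left(\kappa+\frac{g(t)}{n}\right)y^2.$$
These converge, uniformly for bounded $y$, to the coefficients of $Y$. The equation for $Y$ has a unique solution, which does not explode. Hence $nX_{t/n}\to Y_t$ in law. By Girsanov's theorem and localization, the law of $Y_t$ is absolutely continuous with respect to its law for $g=0$, $\kappa=0$, so it has a density on $(0,\infty)$. Since $\theta_1>1$, Theorem~\ref{main} applies with $m_1=1$. The closure argument, now on $(0,\infty)$, completes the proof.
\end{proof}

{\bf Remark.} Two features of the model drive the proof. Genic selection only rescales one argument of $\hat r$, so it leaves the directions in (\ref{adm}) unchanged as a set. Genetic drift contributes the last term in (\ref{G}), and the factor $\ell_0\ell_1$ gives this term the required sign for those same directions. With dominance the first feature is lost. We do not know how many modes are possible in that case.

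\begin{thebibliography}{99}

\bibitem{An} Angenent, S. (1988). The zero set of a solution of a parabolic equation. {\it J. Reine Angew. Math.} 390, 79--96.

\bibitem{BEG} Barbour, A. D., Ethier, S. N. and Griffiths, R. C. (2000). A transition function expansion for a diffusion model with selection. {\it Ann. Appl. Probab.} 10, 123--162.

\bibitem{BYN} Bollback, J. P., York, T. L. and Nielsen, R. (2008). Estimation of $2N_es$ from temporal allele frequency data. {\it Genetics} 179, 497--502.

\bibitem{Bo} Borell, C. (1975). Convex set functions in $d$-space. {\it Period. Math. Hungar.} 6, 111--136.

\bibitem{EG} Ethier, S. N. and Griffiths, R. C. (1993). The transition function of a Fleming--Viot process. {\it Ann. Probab.} 21, 1571--1590.

\bibitem{EK} Ethier, S. N. and Kurtz, T. G. (1986). {\it Markov Processes: Characterization and Convergence}. Wiley, New York.

\bibitem{Ew} Ewens, W. J. (2004). {\it Mathematical Population Genetics I}, 2nd ed. Springer, New York.

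\bibitem{GO} Gaunt, R. E. and Ouimet, F. (2026). Log-convexity and log-concavity of noncentral gamma sums and differences. arXiv:2607.09499.

\bibitem{JS} Jenkins, P. A. and Span\`o, D. (2017). Exact simulation of the Wright--Fisher diffusion. {\it Ann. Appl. Probab.} 27, 1478--1509.

\bibitem{Ka} Karlin, S. (1968). {\it Total Positivity}. Stanford University Press.

\bibitem{KM} Karlin, S. and McGregor, J. (1960). Classical diffusion processes and total positivity. {\it J. Math. Anal. Appl.} 1, 163--183.

\bibitem{Ki1} Kimura, M. (1955a). Solution of a process of random genetic drift with a continuous model. {\it Proc. Natl. Acad. Sci. USA} 41, 144--150.

\bibitem{Ki2} Kimura, M. (1955b). Stochastic processes and distribution of gene frequencies under natural selection. {\it Cold Spring Harbor Symp. Quant. Biol.} 20, 33--53.

\bibitem{Ko} Korevaar, N. J. (1983). Convex solutions to nonlinear elliptic and parabolic boundary value problems. {\it Indiana Univ. Math. J.} 32, 603--614.

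\bibitem{La} Lambert, A. (2005). The branching process with logistic growth. {\it Ann. Appl. Probab.} 15, 1506--1535.

\bibitem{Po} P\'olya, G. (1930). Some problems connected with Fourier's work on transcendental equations. {\it Quart. J. Math.} 1, 21--34.

\bibitem{SS} Song, Y. S. and Steinr\"ucken, M. (2012). A simple method for finding explicit analytic transition densities of diffusion processes with general diploid selection. {\it Genetics} 190, 1117--1129.

\bibitem{TBH} Tataru, P., Bataillon, T. and Hobolth, A. (2015). Inference under a Wright--Fisher model using an accurate beta approximation. {\it Genetics} 201, 1133--1141.

\bibitem{Ta} Tavar\'e, S. (1984). Line-of-descent and genealogical processes, and their applications in population genetics models. {\it Theor. Popul. Biol.} 26, 119--164.

\bibitem{Ti} Titchmarsh, E. C. (1939). {\it The Theory of Functions}, 2nd ed. Oxford University Press.

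\bibitem{Wr} Wright, S. (1931). Evolution in Mendelian populations. {\it Genetics} 16, 97--159.

\bibitem{YW} Yamada, T. and Watanabe, S. (1971). On the uniqueness of solutions of stochastic differential equations. {\it J. Math. Kyoto Univ.} 11, 155--167.

\bibitem{Yu} Yu, Y. (2011). The shape of the noncentral $\chi^2$ density. arXiv:1106.5241.

\end{thebibliography}

\end{document}
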